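\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{Quadratic Convergence of Newton-ADMM from Euler's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the quadratic convergence theorem of Ali, Wong, and Kolter for Newton-ADMM, a nonsmooth Newton method for cone programs. The residual map is positively homogeneous, so Euler's identity turns the stopping test of the linear solver into an error bound for the next iterate. The proof needs no semismoothness, works for every proper cone, and accounts for the line search. We also show that the nonsingularity assumption of the original theorem is never satisfied by a cone program. In a separate result, we replace it with a rank condition that can be satisfied, and prove that the same iteration converges quadratically to a nonzero solution.
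\end{abstract}

\section{Introduction and related work}
A \textit{cone program} asks us to
\begin{equation}\label{eq:cp}
\underset{x\in\R^n}{\text{minimize}}\quad c^Tx\qquad\text{subject to}\quad b-Ax\in\K,
\end{equation}
given $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$, and a proper cone $\K$. The solver SCS \citep{scs} applies the alternating direction method of multipliers (ADMM) to the homogeneous self-dual embedding \citep{ytm} of \eqref{eq:cp}. \citet{awk}, henceforth AWK, write the fixed point equations of SCS as $F(z)=0$ and solve them by an inexact nonsmooth Newton method, called Newton-ADMM. Their main result [AWK, Theorem 4.3] is that the iterates converge quadratically when the generalized Jacobians of $F$ are bounded and invertible, and $\K$ is the nonnegative orthant, the second-order cone, or the positive semidefinite cone.

Their proof has two substantial inputs. One is the strong semismoothness of each cone projection, due in the semidefinite case to \citet{sunsun}. The other is a characterization of quadratically convergent sequences by \citet{fk}. The general theory of semismooth Newton methods \citep{qisun,mq} offers an alternative to the second input, but still relies on the first. We know of no later simplification.

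Our proof needs neither input. Since $F$ is positively homogeneous, each generalized Jacobian $J$ at $z$ satisfies $Jz=F(z)$. Hence, for any step $\Delta$,
\[
F(z)+J\Delta=J(z+\Delta).
\]
The linear solver makes the left side small, and inverting $J$ bounds the next iterate.

The identity also shows that the limit in AWK's theorem can only be the trivial zero $z=0$. In fact, their invertibility assumption fails for every cone program. Our proof does not rely on this failure: it applies to all Lipschitz, positively homogeneous maps, many of which satisfy the assumption. Still, one wants a guarantee that says something about \eqref{eq:cp}. We therefore add a second theorem, with a longer but also self-contained proof, on convergence to nonzero solutions.

Euler's identity has been used in nonsmooth Newton methods before. The closest work is that of \citet[Theorem 2.1]{abh}, who prove it for projections onto closed convex cones and use it to study exact Newton steps for $P_{\K}(x)+Tx=b$; \citet{mang} uses it for absolute value equations. The homogeneity of SCS is exploited by \citet{scs}, and \citet{bmb} normalize a related homogeneous residual. Our second theorem is related to the work of \citet{zeng}, who reaches nonisolated zeros of smooth maps by truncating the rank of the Jacobian, and to that of \citet{bw} on GMRES for singular systems. A different, quasi-Newton acceleration of SCS is given by \citet{superscs}.

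Section~\ref{sec:bg} fixes notation, and Section~\ref{sec:alg} recalls the method. Section~\ref{sec:conv} states the guarantees, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:disc} discusses their scope. The proofs are in the supplement; that of AWK's theorem consists of Sections~\ref{pf:euler} and~\ref{pf:main} alone.

\section{Background}\label{sec:bg}

\subsection{Cone programming and SCS}
A cone is \textit{proper} if it is closed, convex, and pointed, and has nonempty interior. Let $\K^*$ be the dual cone of $\K$, let $n\ge1$ and $k=n+m+1$, and put
\[
\mathcal C=\R^n\times\K^*\times\R_+,\qquad
Q=\begin{bmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{bmatrix}=-Q^T .
\]
We write $u=(u_x,u_y,u_\tau)$ for the blocks of $u\in\R^k$. Norms of vectors are Euclidean, and norms of linear maps are operator norms. Semidefinite cones are viewed in the space of symmetric matrices with the trace inner product.

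Let $P$ be the projection onto $\mathcal C$. Like any projection onto a closed convex cone, $P$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:P}
P(\lambda w)=\lambda P(w)\quad(\lambda\ge0),\qquad P(w)^T(P(w)-w)=0 .
\end{equation}
AWK's residual map is
\begin{equation}\label{eq:F}
F(z)=\begin{bmatrix}(I+Q)\tilde u-u-v\\ u-P(\tilde u-v)\\ \tilde u-u\end{bmatrix},
\qquad z=(\tilde u,u,v)\in\R^{3k}.
\end{equation}
Its zeros are the points $(u,u,v)$ with $v=Qu$ and $u=P(u-v)$. A zero with $u_\tau>0$ yields the solution $u_x/u_\tau$ of \eqref{eq:cp}. The map $F$ is Lipschitz, with a constant we call $L$. It is also \textit{positively homogeneous}: $F(\lambda z)=\lambda F(z)$ for $\lambda\ge0$. In particular, $F(0)=0$ and $\|F(z)\|\le L\|z\|$.

\subsection{The generalized Jacobian}
For an $L$-Lipschitz map $F$, the set $\J(z)$ is the convex hull of all limits of Jacobians $F'(z_j)$, taken along points of differentiability $z_j\to z$. We use only its basic properties \citep[Proposition 2.6.2]{clarke}: $\J(z)$ is nonempty and compact, its elements have norm at most $L$, and the graph of $\J$ is closed.

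\section{Newton-ADMM and its basic properties}\label{sec:alg}
Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. We stop the method if $F(z_i)=0$. Otherwise, iteration $i$ has three steps.
\begin{enumerate}
\item Choose $J_i=J(z_i)\in\J(z_i)$.
\item Given a tolerance $\eps_i$, use GMRES \citep{gmres} to find $\Delta_i$ with
\begin{equation}\label{eq:test}
\|F(z_i)+J_i\Delta_i\|\le\eps_i\|F(z_i)\|.
\end{equation}
\item Set $z_{i+1}=z_i+t_i\Delta_i$, where $t_i$ is the first of $1,\beta,\beta^2,\dots$ such that
\begin{equation}\label{eq:ls}
\|F(z_i+t_i\Delta_i)\|^2<(1-\alpha t_i)\|F(z_i)\|^2 .
\end{equation}
\end{enumerate}

The analysis rests on the following form of Euler's identity.

\begin{lemma}\label{lem:euler}
Let $F$ be Lipschitz and positively homogeneous. Then $Jz=F(z)$ for all $J\in\J(z)$, and $\J(\lambda z)=\J(z)\subseteq\J(0)$ for all $\lambda>0$.
\end{lemma}

\section{Convergence guarantees}\label{sec:conv}
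We need the following parts of AWK's conditions, and keep their labels.
\begin{itemize}
\item[\textbf{A3.}] The tolerances satisfy $\eps_i\to0$ and $\eps_i=O(\|F(z_i)\|)$.
\item[\textbf{A5.}] There is $\sigma>0$ with $\|J(z)d\|\ge\sigma\|d\|$ for all $z$ and $d$.
\item[\textbf{A6.}] For every $z$, all matrices in $\J(z)$ are invertible.
\end{itemize}
The statement of [AWK, Theorem 4.3] lists (A6), and its proof also invokes (A3). Here is that theorem, in a stronger form.

\begin{theorem}[Quadratic convergence]\label{thm:main}
Let $F$ be any Lipschitz, positively homogeneous map of a Euclidean space to itself, for instance \eqref{eq:F} with any proper cone. Assume (A5) or (A6). Let $(z_i)$ be an infinite sequence generated by the method, from any starting point, with $\eps_i\to0$. Then $t_i=1$ for all large $i$, and $(z_i)$ converges to the zero $z=0$ of $F$, with
\[
\|z_{i+1}-z\|=O(\eps_i\|z_i-z\|).
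\]
Under (A3), $\|z_{i+1}-z\|=O(\|z_i-z\|^2)$.
\end{theorem}

Convergence and the acceptance of full steps are both conclusions here. The exponential cone, for which AWK state a superlinear rate, needs no separate treatment. For general $F$ a condition on the tolerances is necessary: if $F(z)=z$, then \eqref{eq:test} allows $z_{i+1}=\eps_iz_i$.

The (A5) case contains the global result [AWK, Theorem 4.2], which asserts, under further conditions, that the limit of the iterates is a zero of $F$. Their other global result [AWK, Theorem 4.1] says that $F(z_i)\to0$ when $0<\limsup t_i<1$. It follows directly from \eqref{eq:ls}, which gives $\|F(z_{i+1})\|^2\le\|F(z_1)\|^2\exp(-\alpha\sum_{j\le i}t_j)$.

Next, we examine the assumptions for the particular map \eqref{eq:F}.

\begin{lemma}\label{lem:fail}
For every cone program \eqref{eq:cp}, the map \eqref{eq:F} violates both (A5) and (A6).
\end{lemma}

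So [AWK, Theorem 4.3] also holds when read literally, without (A3), but it applies to no cone program. To repair it, note that a nonzero solution $z^\star$ lies in the kernel of every $J\in\J(z^\star)$, by Lemma~\ref{lem:euler}. The closest we can come to invertibility is thus the following.
\begin{itemize}
\item[\textbf{R.}] The point $z^\star\ne0$ is a zero of $F$, and every $J\in\J(z^\star)$ has rank $3k-1$.
\end{itemize}

The linear solver now matters: when $J_i$ is invertible, the exact Newton step is $-z_i$, however close $z_i$ is to $z^\star$. We take GMRES in its basic form, started at zero, without restarts, and in exact arithmetic. For the system $J\Delta=-f$, it forms the Krylov spaces
\[
V_0=\{0\},\qquad V_{j+1}=\R f+JV_j ,
\]
and returns a minimizer of $\|f+J\Delta\|$ over the first $V_j$ on which the minimum is at most $\eps\|f\|$.

\begin{theorem}[Quadratic convergence to a nonzero solution]\label{thm:ray}
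Let $F$ be given by \eqref{eq:F}, with $\K$ a product of nonnegative orthants, second-order cones, and positive semidefinite cones. Assume (R). There are constants $\eta,\bar\eps,\rho,C>0$ with the following property. Suppose that $\|z_1-z^\star\|\le\rho$, and that each tolerance is chosen in the interval
\[
\eta\|F(z_i)\|\le\eps_i\le\bar\eps .
\]
Then, at every iteration, this interval is nonempty, GMRES stops, and $t_i=1$. The iterates converge to, or stop at, a positive multiple $z_\infty$ of $z^\star$, and
\[
\|z_{i+1}-z_\infty\|\le C\eps_i\|z_i-z_\infty\| .
\]
The convergence is quadratic if also $\eps_i=O(\|F(z_i)\|)$, for example if $\eps_i=\eta\|F(z_i)\|$.
\end{theorem}

We do not assume that $F$ is differentiable at $z^\star$.

\section{An example: linear programs}\label{sec:ex}
Condition (R) holds for nondegenerate linear programs. Take $\K=\R^m_+$ and a primal-dual solution $(x^\star,y^\star)$ with slack $s^\star=b-Ax^\star$. Let $B=\{j:y^\star_j>0\}$. Suppose that $s_j^\star>0$ for $j\notin B$, and that the rows of $A$ indexed by $B$ form an invertible matrix $A_B$. Put $u^\star=(x^\star,y^\star,1)$, $v^\star=(0,s^\star,0)$, and $z^\star=(u^\star,u^\star,v^\star)$.

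Near $u^\star-v^\star$, the map $P$ is the coordinate projection $D$ that sets $y_j$ to zero for $j\notin B$. So $\J(z^\star)$ is a single matrix. Its kernel consists of the vectors $(\xi,\xi,Q\xi)$ with $(I-D)\xi=-DQ\xi$. The two sides are orthogonal, so both vanish. For $\xi=(x,y,\tau)$, this gives
\[
y_j=0\ \ (j\notin B),\qquad A_B^Ty_B=-\tau c,\qquad A_Bx=\tau b_B .
\]
Hence $\tau$ determines $\xi$, and the kernel is $\R z^\star$.

\section{Discussion}\label{sec:disc}
AWK's convergence theorem follows from homogeneity and Lipschitz continuity alone. The geometry of the cone enters only when we ask for a nonzero limit. In that setting, stopping GMRES early does more than save work, since it keeps the iterates from jumping to the origin. Theorem~\ref{thm:ray} is local: we do not claim that AWK's default starting point leads to the neighborhood it requires. We also leave open its extension to the exponential cone.

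\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplement\end{center}

\section{Proof of Lemma \ref{lem:euler}}\label{pf:euler}
Let $F$ be differentiable at $z$. Differentiating $F(\lambda z)=\lambda F(z)$ in $\lambda$ at $1$ gives $F'(z)z=F(z)$. The same equation shows that $F'(\lambda z)$ exists and equals $F'(z)$ for $\lambda>0$. Passing to limits and convex combinations gives $Jz=F(z)$ and $\J(\lambda z)=\J(z)$, for all $z$ and $J\in\J(z)$. Since the graph of $\J$ is closed, letting $\lambda\to0$ gives $\J(z)\subseteq\J(0)$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{pf:main}
There is $\sigma>0$ with $\|J_id\|\ge\sigma\|d\|$ for all $i$ and $d$. Under (A5) this is assumed; under (A6) it holds because every $J_i$ lies in $\J(0)$, a compact set of invertible matrices. By Euler's identity and \eqref{eq:test},
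\begin{equation}\label{eq:key}
\sigma\|z_i+\Delta_i\|\le\|J_i(z_i+\Delta_i)\|=\|F(z_i)+J_i\Delta_i\|\le\eps_i\|F(z_i)\| .
\end{equation}
Thus $\|F(z_i+\Delta_i)\|\le(L/\sigma)\eps_i\|F(z_i)\|$. As $\eps_i\to0$, the test \eqref{eq:ls} accepts $t_i=1$ for all large $i$. For these $i$, \eqref{eq:key} gives
\[
\|z_{i+1}\|\le(L/\sigma)\,\eps_i\|z_i\| ,
\]
so $z_i\to0$. Under (A3), $\eps_i=O(\|F(z_i)\|)=O(\|z_i\|)$, and therefore $\|z_{i+1}\|=O(\|z_i\|^2)$. \qed

\section{Proof of Lemma \ref{lem:fail}}
On the nonempty open set where $w_y\in-\operatorname{int}\K$ and $w_\tau<0$, we have $P(w)=(w_x,0,0)$. Choose $z$ with $\tilde u-v$ in this set. Then $F$ is linear near $z$, so $\J(z)=\{F'(z)\}$. Let $\xi=(x,0,0)$ with $x\ne0$. Since $(Q\xi)_x=0$, substitution in \eqref{eq:F} shows that $F'(z)$ annihilates $(\xi,\xi,Q\xi)$. \qed

\section{Proof of Theorem \ref{thm:ray}}
We first prove two lemmas. By Euler's identity, the first is the known strong semismoothness estimate for $P$ \citep[see][]{sunsun}. We obtain it by a smooth reduction to the origin. Such reductions, and the use of eigenprojections for them, are established ideas \citep{bs,shapiro}.

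\begin{lemma}\label{lem:proj}
Let $\K$ be as in Theorem~\ref{thm:ray}, and fix $w^\star\in\R^k$. At the points $w$ near $w^\star$ where $P$ is differentiable,
\[
P'(w)w^\star=P(w^\star)+O(\|w-w^\star\|^2).
\]
\end{lemma}

\begin{proof}
We claim that, near $w^\star$,
\begin{equation}\label{eq:red}
P(w)=g(w)+P(h(w)),\qquad\text{with $g,h$ smooth and }h(w^\star)=0 .
\end{equation}
Since $\K^*=\K$, it suffices to check this for the following factors of $\mathcal C$.
\begin{itemize}
\item \textit{Free cone.} Take $g(w)=w$ and $h=0$.
\item \textit{Positive semidefinite cone,} including $\R_+$. Let $\Pi_+(w)$ and $\Pi_0(w)$ be the spectral projections of the matrix $w$ for the eigenvalues close to the positive and the zero eigenvalues of $w^\star$, respectively. They are smooth in $w$, being Cauchy integrals of the resolvent over fixed contours. Take $g(w)=w\Pi_+(w)$ and $h(w)=w\Pi_0(w)$.
\item \textit{Second-order cone} $\{(w_1,w_2):\|w_1\|\le w_2\}$. If $w^\star=0$, take $g=0$ and $h(w)=w$. If $w_1^\star=0\ne w_2^\star$, then $P$ is linear near $w^\star$; take $g=P$ and $h=0$. Otherwise, $\mu_\pm=w_2\pm\|w_1\|$ and $e_\pm=\frac12(\pm w_1/\|w_1\|,1)$ are smooth near $w^\star$, and
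\[
P(w)=\sum_\pm\max\{\mu_\pm,0\}\,e_\pm=\sum_\pm P(\mu_\pm e_\pm).
\]
Let $g$ be the sum of the terms $\mu_\pm e_\pm$ with $\mu_\pm(w^\star)>0$. At most one term has $\mu_\pm(w^\star)=0$; let $h$ be that term, or $0$ if there is none.
\end{itemize}

Now put $\delta=\|w-w^\star\|$ and $w_t=(1-t)w+tw^\star$ for $t\in[0,1]$. By Taylor's theorem, a smooth map $\phi$ satisfies $\phi(w_t)=(1-t)\phi(w)+t\phi(w^\star)+O(t\delta^2)$. Apply this to $g$ and $h$ in \eqref{eq:red}. Because $h(w^\star)=0$, $g(w^\star)=P(w^\star)$, and $P$ is Lipschitz and positively homogeneous,
\[
P(w_t)=(1-t)P(w)+tP(w^\star)+O(t\delta^2).
\]
Subtract $P(w)$, divide by $t$, and let $t\to0$, to get $P'(w)(w^\star-w)=P(w^\star)-P(w)+O(\delta^2)$. Adding $P'(w)w=P(w)$ finishes the proof.
\end{proof}

The second lemma says that GMRES stops before it can reach a direction in which $J$ is nearly singular. For a vector $a$, write $\Gamma_a=\{d:|a^Td|\le\|d\|/2\}$.

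\begin{lemma}\label{lem:gmres}
Let $f\ne0$, $\sigma>0$, and $0<\eps<1$. Suppose that $\|Jd\|\ge\sigma\|d\|$ for all $d\in\Gamma_a$, and that
\begin{equation}\label{eq:gm}
\frac{|a^Tf|}{\|f\|}+\frac{2\|J^Ta\|}{\sigma}\le\frac\eps2 .
\end{equation}
Then GMRES, applied to $J\Delta=-f$ with tolerance $\eps$, stops and returns $\Delta$ with $\|\Delta\|\le2\|f\|/\sigma$.
\end{lemma}

\begin{proof}
We show by induction that every Krylov space reached lies in $\Gamma_a$. This is clear for $V_0$. Suppose that $V_j\subseteq\Gamma_a$ and that GMRES does not stop at $V_j$. Take $d=sf+Jy\in V_{j+1}$, with $y\in V_j$. The stopping test fails throughout $V_j$, so $\|d\|\ge\eps|s|\|f\|$. Consequently,
\[
\sigma\|y\|\le\|Jy\|\le\|d\|+|s|\|f\|\le2\|d\|/\eps .
\]
These two bounds and \eqref{eq:gm} give $|a^Td|\le|s||a^Tf|+\|J^Ta\|\|y\|\le\|d\|/2$, as required.

If GMRES never stopped, the spaces $V_j$ would stabilize at a $J$-invariant subspace $V\subseteq\Gamma_a$ containing $f$. The map $J$ is injective on $V$, hence onto $V$, so the minimum residual over $V$ would be zero. This is a contradiction. The output therefore exists and lies in $\Gamma_a$, and $\sigma\|\Delta\|\le\|J\Delta\|\le2\|f\|$.
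\end{proof}

We turn to the theorem. For given tolerances, the iteration commutes with positive scaling, so we may assume $\|z^\star\|=1$. Write $z^\star=(u^\star,u^\star,v^\star)$, and set
\[
w^\star=u^\star-v^\star,\qquad a=(u^\star,\;u^\star+v^\star,\;v^\star).
\]
Recall that $u^\star=P(w^\star)$ and $v^\star=Qu^\star$. As $Q$ is skew-symmetric, $u^\star\perp v^\star$, and so $a^Tz^\star=\|z^\star\|^2=1$.

\paragraph{Jacobians near $z^\star$.}
We claim that there is $\sigma>0$ such that, for all $z$ near $z^\star$ and $J\in\J(z)$,
\begin{equation}\label{eq:three}
\|Jz^\star\|=O(\|z-z^\star\|^2),\quad
\|J^Ta\|=O(\|z-z^\star\|),\quad
\|Jd\|\ge\sigma\|d\|\ \ (d\in\Gamma_a).
\end{equation}
The first two bounds pass to limits and convex combinations, so for them we may take $J=F'(z)$. Then $D=P'(w)$ exists at $w=\tilde u-v$. We have $Jz^\star=(0,\,P(w^\star)-Dw^\star,\,0)$, and Lemma~\ref{lem:proj} gives the first bound.

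For the second, expanding \eqref{eq:F} with $Q^Tu^\star=-v^\star$ gives
\[
a^TF(z)=(u^\star)^Tw-(u^\star+v^\star)^TP(w).
\]
Hence $J^Ta=(e,0,-e)$, where $e=P(w^\star)-D^T(2P(w^\star)-w^\star)$. Differentiating the second identity in \eqref{eq:P} gives $0=P(w)-D^T(2P(w)-w)$. Subtracting yields $\|e\|\le4\|w-w^\star\|$.

If the third bound failed for every $\sigma$ and every neighborhood, then compactness and the closed graph of $\J$ would give $J\in\J(z^\star)$ and a unit vector $d\in\Gamma_a$ with $Jd=0$. By (R) and Lemma~\ref{lem:euler}, $d=\pm z^\star$. But these vectors are not in $\Gamma_a$.

\paragraph{One iteration.}
Decompose $z=\lambda z^\star+d$ with $\lambda=a^Tz$, so that $a^Td=0$ and $d\in\Gamma_a$. Suppose that $\lambda\in[1/2,3/2]$ and that $\delta=\|d\|$ is small. If $\delta=0$, the method stops at $\lambda z^\star$, so let $\delta>0$. Since $\J(z)=\J(z^\star+d/\lambda)$, the bounds \eqref{eq:three} hold for $J\in\J(z)$ with $\delta$ in place of $\|z-z^\star\|$. From $f=F(z)=\lambda Jz^\star+Jd$ and $F(\lambda z^\star)=0$, we get
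\[
\sigma\delta/2\le\|f\|\le L\delta,\qquad |a^Tf|=O(\delta^2).
\]
The left side of \eqref{eq:gm} is therefore at most $\eta\|f\|/2$, for a constant $\eta>0$ that we now fix.

Let $\eta\|f\|\le\eps<1$. By Lemma~\ref{lem:gmres}, GMRES returns a step with
\begin{equation}\label{eq:step}
\|\Delta\|\le2L\delta/\sigma .
\end{equation}
Decompose $z+\Delta=\lambda'z^\star+d'$ as before. For small $\delta$ we have $\lambda'\in[0,2]$. Just as in \eqref{eq:key},
\[
\sigma\|d'\|\le\|Jd'\|\le\|J(z+\Delta)\|+2\|Jz^\star\|\le\eps L\delta+O(\delta^2).
\]
Since $\delta\le2\eps/(\sigma\eta)$, there is a constant $C_1$ such that
\[
\|d'\|\le C_1\eps\delta,\qquad \|F(z+\Delta)\|\le L\|d'\|\le(2LC_1/\sigma)\,\eps\|f\| .
\]
Fix $\bar\eps\in(0,1)$ with $C_1\bar\eps\le1/2$ and $(2LC_1\bar\eps/\sigma)^2<1-\alpha$. For $\eps\le\bar\eps$, the full step is accepted and $\|d'\|\le\delta/2$.

\paragraph{All iterations.}
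Write $z_i=\lambda_iz^\star+d_i$ as above, and $\delta_i=\|d_i\|$. If the method stops, extend the sequence as a constant. As long as the one-step analysis applies, \eqref{eq:step} and the halving of $\delta_i$ give
\[
\delta_i\le2^{1-i}\delta_1,\qquad |\lambda_i-\lambda_1|\le4L\|a\|\delta_1/\sigma .
\]
Both $\delta_1$ and $|\lambda_1-1|$ are $O(\rho)$. For small $\rho$, induction thus shows that the analysis applies at every iteration, and that $\eta\|F(z_i)\|\le\eta L\delta_1\le\bar\eps$. The steps are summable and $\delta_i\to0$, so $z_i\to z_\infty=\lambda_\infty z^\star$ with $\lambda_\infty\ge1/2$. Moreover,
\[
\|z_{i+1}-z_\infty\|\le\sum_{j>i}\|\Delta_j\|\le\frac{4L}{\sigma}\,\delta_{i+1}\le\frac{4LC_1}{\sigma}\,\eps_i\delta_i .
\]
Finally, $d_i=(I-z^\star a^T)(z_i-z_\infty)$, so $\delta_i\le(1+\|a\|)\|z_i-z_\infty\|$. This proves the stated bound. The quadratic rate follows from $\|F(z_i)\|\le L\|z_i-z_\infty\|$. \qed

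\end{document}
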